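# On uniform rates of convergence for maximum depth classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

A maximum depth classifier allots an observation to the population in which it lies deepest. For half-space, simplicial, majority and projection depth, Ghosh and Chaudhuri (2005a) proved that its misclassification rate tends to the Bayes risk when the populations are equally likely shifts of one unimodal elliptic distribution. This article finds the exact order of the largest excess risk over that entire model, without smoothness, moment or separation assumptions. With $n$ training observations per class in dimension $d\ge2$, the order is $n^{-1/(d+1)}$ for half-space and simplicial depth and $n^{-1/(2d)}$ for majority depth. For projection depth, the largest excess risk does not tend to zero. We also show that an affine invariant average of univariate half-space depths gives a maximum depth classifier with the rate $n^{-1/2}$, which no classifier can improve. All the upper bounds rest on one margin inequality whose constant is free of the populations.

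**Keywords and Phrases :** Bayes risk, Blaschke-Petkantschin formula, data depth, elliptic symmetry, location shift models, margin inequality, minimax rate, U-statistics.

## 1 Introduction : data depth and the accuracy of depth based classifiers

A depth function ranks the points of $R^d$ from the center of a distribution outwards. Let $X,X_1,X_2,\ldots$ be independent observations from a distribution $P$ having a density. We shall need the following five notions.

- Half-space depth (HD) (Tukey, 1975) of $x$ is the infimum of $P(H)$ over the closed half-spaces $H$ containing $x$.

- Simplicial depth (SD) (Liu, 1990) of $x$ is $P\{x\in \mathrm{conv}(X_1,\ldots,X_{d+1})\}$.

- Majority depth (MJD) (see Liu and Singh, 1993) of $x$ is the probability that $x$ lies in a major side of the hyperplane through $X_1,\ldots,X_d$. A closed side is called major if its probability is at least that of the other side.

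- Projection depth (PD) (see Zuo and Serfling, 2000) of $x$ is $\{1+O(x)\}^{-1}$, where
$$O(x)=\sup_{\|u\|=1}|u'x-\mathrm{Med}(u'X)|/\mathrm{MAD}(u'X).$$

- Spatial depth (SPD) (see Vardi and Zhang, 2000) of $x$ is $1-\|E\{(x-X)/\|x-X\|\}\|$.

The sample versions of HD, PD and SPD use the empirical distribution $P_n$ in place of $P$. Those of SD and MJD are the corresponding proportions among all subsets of $d+1$ and $d$ observations, with major sides decided by $P_n$. The first four depths are affine invariant.

Classification by maximum depth goes back to Liu (1990) and Liu, Parelius and Singh (1999). Its basic justification is due to Ghosh and Chaudhuri (2005a), henceforth GC, whose results we quote by their preprint numbers. Their Theorem 2.1 concerns equally likely populations that are shifts of one unimodal elliptic density, taken to be continuous and positive. It says that the misclassification rates for HD, SD, MJD and PD converge to the Bayes risk. Their Theorem 4.1 bounds the excess risk for HD and SD by an integral involving the unknown densities and depths. That bound gives no uniform guarantee: for two classes and fixed sample sizes, it tends to $1/2$ as the centers approach each other.

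Later work has mainly widened the class of populations for which some depth based rule is consistent (see e.g., Dutta and Ghosh, 2012; Li, Cuesta-Albertos and Liu, 2012; Lange, Mosler and Mozharovskyi, 2014; Paindaveine and Van Bever, 2015; Dutta, Sarkar and Ghosh, 2016). There are also finite sample bounds for empirical depths and their contours (see e.g., Brunel, 2019; Staerman, Mozharovskyi and Clémençon, 2021; Gnettner, Yeon and Kokoszka, 2026). Such bounds do not by themselves control the excess risk, because the population depth can be almost flat where the density falls steeply. As far as we know, neither the uniform rates of the four classifiers in GC's theorem nor their uniform consistency has been established before.

Section 2 settles these questions for all four depths. Section 3 presents the inequality behind the rates, and Section 4 gives maximum depth classifiers that attain the minimax rate. Proofs are collected in the Appendix.

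## 2 Maximum depth classifiers

Throughout, $d\ge2$, and there are $J\ge2$ populations with equal priors. Let $\mathcal M$ be the model in which their densities are
$$f_j(x)=|\Sigma|^{-1/2}g\big(\|\Sigma^{-1/2}(x-\mu_j)\|\big),\qquad j=1,\ldots,J .$$
Here the $\mu_j$ are arbitrary, $\Sigma$ is positive definite, and $g$ is any non-increasing function on $(0,\infty)$ for which $g(\|x\|)$ is a density. It may be discontinuous or unbounded, and it may vanish.

Independent training samples of sizes $n_1,\ldots,n_J$ are available, and $n=\min_j n_j\geq d+1$. Write $D_n(j,x)$ for the empirical depth of $x$ in the $j^{th}$ sample. The classifier assigns $x$ to a class maximizing $D_n(j,x)$. All our results hold for every way of breaking ties, including ties at depth zero.

Let $\Delta_{\mathbf n}$ be the unconditional misclassification probability and $\Delta$ the Bayes risk. For $n_1=\cdots=n_J=n$, the worst case excess risk of a depth $D$ is
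$$R_n(D)=\sup_{\mathcal M}\,(\Delta_{\mathbf n}-\Delta).$$
The letters $c$ and $C$ denote positive constants depending only on $d$ and $J$, while $C_0$ denotes an absolute constant. Their values may change from line to line.

### 2.1 Misclassification rates in the worst case

**Theorem 2.1 :** *For every member of $\mathcal M$ and all sample sizes,*
$$\Delta_{\mathbf n}-\Delta\le C\,n^{-1/(d+1)}\ \text{ for HD and SD},\qquad \Delta_{\mathbf n}-\Delta\le C\,n^{-1/(2d)}\ \text{ for MJD}.$$
*For HD, one can take $C=C_0(J-1)d$.*

This contains the HD, SD and MJD cases of GC's theorem. The next result shows that none of the three rates can be improved, and that the PD case has no uniform version at all.

**Theorem 2.2 :** *For all sufficiently large $n$,*
$$R_n(HD)\ge c\,n^{-1/(d+1)},\qquad R_n(SD)\ge c\,n^{-1/(d+1)},\qquad R_n(MJD)\ge c\,n^{-1/(2d)}.$$
*Further, $\liminf_{n\to\infty}R_n(PD)\ge 1/(8J)$. These statements remain true if $g$ is required to be continuous, positive and strictly decreasing.*

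Thus, for fixed $d$ and $J$, guaranteeing an excess risk of at most $\epsilon$ takes of the order of $\epsilon^{-(d+1)}$ observations with HD or SD, and $\epsilon^{-2d}$ with MJD. With PD, no sample size is enough when $\epsilon$ is small.

## 3 A margin inequality for location shift models

By affine invariance, we may take $\Sigma=I$. Let $\omega_d$ be the volume of the unit ball, and take $g$ right continuous. Define a positive random variable $S$ with distribution $\omega_ds^d\,\{-dg(s)\}$. Then
$$g(r)=E\big[(\omega_dS^d)^{-1}I\{S>r\}\big].\tag{3.1}$$
This is the classical Khintchine representation: a centered observation is distributed as $SU$, where $U$ is uniform on the unit ball and independent of $S$. Put
$$m(r)=E\big[S^{-1}I\{S>r\}\big],\qquad W(r)=E(1-r/S)_+=\int_r^\infty m(t)\,dt .$$
The function $W$ decreases from $1$ to $0$. For two populations, write $r_j=\|x-\mu_j\|$ and
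$$\Gamma=\Gamma(x)=W(r_1)-W(r_2).$$

**Theorem 3.1 :** *For every $g$, all $\mu_1,\mu_2$ and every $t\ge0$,*
$$\int_{\{\Gamma\le t\}}(f_1-f_2)_+\,dx\le d\,t .$$

Inequalities of this type appear as *assumptions* in the work of Mammen and Tsybakov (1999) and Audibert and Tsybakov (2007). Here the inequality holds automatically, once separation is measured by $W$.

It remains to compare each depth with $W$. Between the distances $r_1<r_2$, we show that HD falls by at least $c\Gamma^{(d+1)/2}$ and MJD by at least $c\Gamma^d$. Balancing these against a sampling error of order $n^{-1/2}$ gives their rates. For SD the sampling error has to be tracked along with the depth. The main step there is that the *square root* of SD falls by at least $c\Gamma^{(d+1)/2}$, away from the center.

## 4 More on uniformly accurate depth based classification

The slow rates are not inherent in the maximum depth principle. Let $u$ be a unit normal to the hyperplane through $X_1,\ldots,X_d$. Define the averaged half-space depth (AD) by
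$$AD(x)=E\Big[\min\big(P\{y:u'y\le u'x\},\,P\{y:u'y\ge u'x\}\big)\Big].$$
For the sample version, replace $P$ by $P_n$, and average over the normals given by $\lfloor n/d\rfloor$ disjoint blocks of $d$ observations. This takes $O(n^2+nd^2)$ operations. Both versions are affine invariant.

Averaging over directions is the idea of Cuevas and Fraiman (2009) and of Ramsay, Durocher and Leblanc (2019). Staerman, Mozharovskyi and Clémençon (2021) made it affine invariant by means of the covariance matrix. To avoid moment conditions, we use hyperplanes through data points, as Randles (1989) and Chaudhuri and Sengupta (1993) did for sign tests.

**Theorem 4.1 :** *For every member of $\mathcal M$, the AD classifier satisfies*
$$\Delta_{\mathbf n}-\Delta\le C_0(J-1)\,d^{3/2}\,n^{-1/2}.$$
*If $\Sigma$ is a multiple of $I$, the SPD classifier satisfies $\Delta_{\mathbf n}-\Delta\le128(J-1)\,d\,n^{-1/2}$. On the other hand, every classifier based on $n$ observations per class has excess risk at least $c\,n^{-1/2}$ for some spherical normal member of $\mathcal M$.*

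The SPD bound is the sharp uniform form of GC's Theorem 2.2. The lower bound is a standard two-point argument. For two classes, the rate $n^{-1/2}$ is also attained by the linear rule with the smallest training error (see Devroye, Györfi and Lugosi, 1996; Ghosh and Chaudhuri, 2005b). The point here is that a maximum depth classifier attains it for any number of classes, at a cost polynomial in $n$ and $d$.

## 5 Concluding remarks

The four depths in GC's theorem give the same population rule, but their worst case errors fall into three different orders. In the examples used for Theorem 2.2, the mass is spread over several scales. One part of the distribution then creates the difference between the densities, while another part creates most of the noise in the empirical depth.

These examples change with $n$. For a fixed set of populations convergence may be faster, and we have not determined those pointwise rates. Nor do we claim that the dependence of our constants on $d$ and $J$ is optimal.

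## Appendix : Proofs

We take $\Sigma=I$. Let $\mathbf e$ be the first coordinate vector and $\sigma$ the uniform distribution on the unit sphere. For a centered observation $X=SU$, let $\Psi$ and $\psi$ be the distribution function and density of $\mathbf e'X$. With $\kappa_d=\omega_{d-1}/\omega_d\ge\sqrt{d/(2\pi)}>1/2$,
$$\psi(p)=\kappa_dE\big[S^{-1}(1-p^2/S^2)_+^{(d-1)/2}\big].$$
The density of $\mathbf e'u$, for $u\sim\sigma$, is $\lambda(v)=d^{-1}(d-1)\kappa_d(1-v^2)^{(d-3)/2}$.

Besides the Berry-Esseen, de Moivre-Laplace and Dvoretzky-Kiefer-Wolfowitz theorems, we use three known facts.

**(F1)** Let $\eta_n$ be the supremum of $|P_n(H)-P(H)|$ over all half-spaces. Then $E\eta_n^2\le C_0d/n$ for every $P$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

**(F2)** A U-statistic with symmetric kernel $h$ of order $k$ has variance at most $(k/n)\mathrm{Var}\,h$. Let $h_1(y)=Eh(y,X_2,\ldots,X_k)$. The centered statistic is $(k/n)\sum_i\{h_1(X_i)-Eh\}$ plus an uncorrelated remainder with mean zero and variance at most $(k/n)^2\mathrm{Var}\,h$ (Hoeffding, 1948).

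**(F3)** Let $H(u,p)=\{y:u'y=p\}$, and let $\mathrm{vol}(y)$ be the $(d-1)$-dimensional volume of $\mathrm{conv}(y_1,\ldots,y_d)$. There is a constant $c_d>0$ such that, for measurable $h\ge0$,
$$\int_{(R^d)^d}h\,dy=c_d\int\!\!\int_0^\infty\!\!\int_{H(u,p)^d}h(y)\,\mathrm{vol}(y)\,dy\,dp\,\sigma(du).$$
This is the Blaschke-Petkantschin formula (Schneider and Weil, 2008, Theorem 7.2.7).

**Proof of Theorem 3.1 :** Fix a unit vector $\theta$ and put $x=\mu_1+r\theta$. By the triangle inequality,
$$\delta(r)=r_2-r_1=\|r\theta+\mu_1-\mu_2\|-r$$
is non-increasing in $r$. Let $E_\theta$ be the set of $r>0$ with $\delta(r)>0$ and $\Gamma\le t$. It contains every $r>0$ at which $f_1>f_2$ and $\Gamma\le t$. For $\rho\in E_\theta$ and $\delta=\delta(\rho)$, (3.1) gives
$$\begin{aligned}d\omega_d\int_\rho^\infty(f_1-f_2)_+r^{d-1}dr&\le d\omega_d\int_\rho^\infty\{g(r)-g(r+\delta)\}r^{d-1}dr\\&=d\,E\Big[S^{-d}\int_\rho^\infty I\{S-\delta\le r<S\}r^{d-1}dr\Big]\\&\le d\,E\big[\min\{\delta,(S-\rho)_+\}/S\big]\\&=d\{W(\rho)-W(\rho+\delta)\}\le d\,t .\end{aligned}$$
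Let $\rho$ decrease to $\inf E_\theta$, and integrate with respect to $\sigma(d\theta)$. □

**A reduction common to the upper bounds :** If $x$ is assigned to class $j$ while class $i$ has the largest density, then $D_n(j,x)\ge D_n(i,x)$. Hence
$$\Delta_{\mathbf n}-\Delta\le\frac1J\sum_{i\ne j}\int(f_i-f_j)_+\,P\{D_n(j,x)\ge D_n(i,x)\}\,dx .$$
Consider the pair $(i,j)=(1,2)$ and a point with $f_1(x)>f_2(x)$, so that $r_1<r_2$. Call the last probability $\Pi(x)$, and let $\varphi(r)$ be the population depth at distance $r$ from the center. If both empirical depths at $x$ have mean squared error at most $v_n$, and $\varphi(r_1)>\varphi(r_2)$, then Markov's inequality gives
$$\Pi(x)\le4v_n/\{\varphi(r_1)-\varphi(r_2)\}^2.\tag{A.1}$$
Suppose that $\Pi\le(\tau/\Gamma)^q$ for some $q\ge2$. By Theorem 3.1,
$$\int(f_1-f_2)_+\Pi\,dx\le\int_0^1d\,\tau y^{-1/q}dy\le2d\tau .$$
If the same bound on $\Pi$ holds for every pair, then
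$$\Delta_{\mathbf n}-\Delta\le2(J-1)d\,\tau.\tag{A.2}$$
We also note that $\Gamma=\int_{r_1}^{r_2}m(r)\,dr=E\ell$, where $\ell$ is the length of $[r_1/S,r_2/S]\cap[0,1]$.

**Random hyperplanes :** For $y\in R^{d-1}$, put $g_p(y)=g(\sqrt{p^2+\|y\|^2})$. With integrals over $(R^{d-1})^d$, define
$$b(p)=c_d\int\mathrm{vol}(y)\prod_ig_p(y_i)\,dy,\qquad Q(p,z)=c_d\int I\{z\mathbf e\in\mathrm{conv}(y)\}\,\mathrm{vol}(y)\prod_ig_p(y_i)\,dy .$$
Let $H$ be the hyperplane through centered observations $X_1,\ldots,X_d$, and let $p_H$ be its distance from the origin. By (F3), $p_H$ has density $b$.

The hyperplane $H(u,p)$ passes through $r\mathbf e$ when $p=rv$, where $v=\mathbf e'u$. The point $r\mathbf e$ is then at distance $r\sqrt{1-v^2}$ from the foot $pu$. Put $a(p)=2\Psi(p)-1$. Substituting $p=rv$ in (F3), we get
$$P\{H\text{ meets }[r_1\mathbf e,r_2\mathbf e]\}=\int_{r_1}^{r_2}\!\!\int_0^1v\,b(rv)\lambda(v)\,dv\,dr,\tag{A.3}$$
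$$(d+1)E\big[a(p_H)I\{\mathrm{conv}(X_1,\ldots,X_d)\text{ meets }[r_1\mathbf e,r_2\mathbf e]\}\big]=\int_{r_1}^{r_2}G(r)\,dr,\tag{A.4}$$
where
$$G(r)=(d+1)\int_0^1v\,a(rv)\,Q\big(rv,r\sqrt{1-v^2}\big)\lambda(v)\,dv .$$

We also count the entries into a simplex and the exits from it along a segment. This device is familiar from Liu (1990) and Wagner and Welzl (2001). In any dimension, for $0\le z_1<z_2$ and almost every full-dimensional simplex $K$,
$$I\{z_1\mathbf e\in K\}-I\{z_2\mathbf e\in K\}=\sum_j\varepsilon_j\,I\{\text{facet }j\text{ meets }[z_1\mathbf e,z_2\mathbf e]\}.\tag{A.5}$$
Here $\varepsilon_j=1$ if the origin and the vertex opposite facet $j$ lie on the same side of that facet's hyperplane, and $\varepsilon_j=-1$ otherwise.

**Lemma 2.1 :** For $p>0$, the following hold.

(a) If $p\le r/2$, then $b(p)\ge Q(p,\sqrt{r^2-p^2})\ge c\,m(r)W(r)^{d-1}$.

(b) $b(p)\le C\psi(p)$.

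(c) $Q(p,z)$ is non-increasing in $z\ge0$.

**Proof of Lemma 2.1 :** (a) The first inequality is clear. Put $z=\sqrt{r^2-p^2}$. By (3.1), $g_p$ is a mixture of the functions $(\omega_ds^d)^{-1}I\{\|y\|<R(s)\}$, where $R(s)=(s^2-p^2)_+^{1/2}$. Fix scales $s_1,\ldots,s_d>r$. They satisfy
$$R(s_i)\ge s_i/2,\qquad R(s_i)-z=\frac{s_i^2-r^2}{R(s_i)+z}\ge s_i-r .$$

Choose linearly independent unit vectors $v_2,\ldots,v_d\in R^{d-1}$ with $\mathbf e'v_i<-1/2$. Let $v_1$ be the unit vector opposite to their sum. There is an $\alpha=\alpha(d)>0$ such that, whenever $\|t_i-v_i/2\|<\alpha$ for all $i$,

- $\|t_i\|<1$ for all $i$, and $\mathbf e't_i\le-\|t_i\|/2$ for $i\ge2$;
- $0\in\mathrm{conv}(t_1,\ldots,t_d)$;
- any $d-1$ of the $t_i$ have determinant at least $\alpha$ in absolute value.

Set $y_i=z\mathbf e+l_it_i$, where $l_1=s_1-r$ and $l_i=s_i/2$ for $i\ge2$. Then $\|y_1\|<z+l_1\le R(s_1)$. For $i\ge2$ and $l=l_i\|t_i\|$,
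$$\|y_i\|^2\le z^2-zl+l^2\le\max(z,l)^2<R(s_i)^2 .$$
Also $z\mathbf e\in\mathrm{conv}(y)$. Replacing the vertex $y_j$ by $z\mathbf e$ gives a smaller simplex, so $\mathrm{vol}(y)\ge c\prod_{i\ne j}l_i$ for each $j$.

These configurations have measure $c\prod_il_i^{d-1}$. Write $w=1-r/s_1$ and use $j=1,2$. The contribution of the chosen scales to $Q(p,z)$ is at least
$$c\prod_i\big(l_i^{d-1}s_i^{-d}\big)\,\max_j\prod_{i\ne j}l_i\ \ge\ c\max\Big(\frac{w^{d-1}}{s_1},\frac{w^d}{s_2}\Big)\ \ge\ \frac{c\,w^{d-1}}{2s_2}.$$
For the last step, either $w\ge1/2$ or $s_1<2r<2s_2$. Integrating over the scales gives
$$Q(p,z)\ge c\,m(r)\,E\big[(1-r/S)_+^{d-1}\big]\,P(S>r)^{d-2}.$$
Hölder's inequality now yields (a).

(b) Expanding the determinant shows that $\mathrm{vol}(y)\le\sum_j\prod_{i\ne j}\|y_i\|$. Moreover, $\int g_p=\psi(p)$ and
$$\int_{R^{d-1}}\|y\|g_p(y)\,dy\le(d-1)\omega_{d-1}\int_0^\infty r^{d-1}g(r)\,dr=(d-1)\kappa_d/d .$$
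This proves (b).

(c) Apply (A.5) in $R^{d-1}$, and multiply by $\mathrm{vol}(y)\prod_i g_p(y_i)$, which is integrable by (b). With facet $j$ fixed, $\varepsilon_j\mathrm{vol}(y)$ is an affine function of the opposite vertex $y_j$. It is non-negative at $y_j=0$. Since $g_p$ is even and has a finite first moment, the integral over $y_j$ is non-negative. □

**Lemma 2.2 :** For SD, $\varphi(r)=\int_r^\infty G(t)\,dt$. At every $r>0$,
$$G\ge c\,(1-W)\,m\,W^{d-1}\qquad\text{and}\qquad G\ge c\,(1-W)\,m\,\varphi .$$

**Proof of Lemma 2.2 :** Take expectations in (A.5) in $R^d$. Given a facet with hyperplane $H$, the mean of its sign $\varepsilon_j$ is $a(p_H)$. So (A.4) and $\varphi(\infty)=0$ give the first assertion.

The function $a$ is concave on $[0,\infty)$, with $a(0)=0$. Also $P(|\mathbf e'U|\le v)\ge\min(v,1)$, so that $a(r)\ge E\min(r/S,1)=1-W(r)$. Hence $a(rv)\ge v\{1-W(r)\}$ for $v\le1$. Restricting the integral defining $G$ to $v\le1/2$ and applying Lemma 2.1(a), we get the first inequality.

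For $k\ge1$, concavity gives $a(kp)\le ka(p)$. A change of scale and the monotonicity of $g$ give $Q(kp,kz)\le k^{d^2-1}Q(p,z)$. Thus $G(kr)\le k^{d^2}G(r)$, and
$$\int_r^{4r}G(t)\,dt\le CrG(r).$$
For $t\ge4r$, write
$$G(t)=(d+1)\int_0^tp\,t^{-2}\lambda(p/t)\,a(p)\,Q\big(p,\sqrt{t^2-p^2}\big)\,dp ,$$
and split this integral at $p=2r$.

For $p\le2r$, we have $\lambda(p/t)\le C\lambda(p/(4r))$. By Lemma 2.1(c), this part is at most $C(r/t)^2G(4r)$. Its integral over $t\ge4r$ is therefore at most $CrG(r)$.

By (F3), the integral over $t$ of the other part is at most $(d+1)P(p_H>2r)$. Since $p_H\le\min_i\|X_i\|$,
$$P(p_H>2r)\le P(S>2r)^d\le\{2W(r)\}^d .$$
Altogether, $\varphi\le C(rG+W^d)$. Multiply by $(1-W)m$, and use $rm(r)\le1$ together with the first inequality. □

**Proof of Theorem 2.1 :**

(i) (**The case of HD**) : Here $\varphi(r)=1-\Psi(r)$. The density of $\mathbf e'U$ is non-increasing on $[0,1]$, and it is at least $\kappa_d(1-y)^{(d-1)/2}$ at $y$. So, by Jensen's inequality,
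$$\varphi(r_1)-\varphi(r_2)\ge\kappa_dE\int_0^\ell y^{(d-1)/2}dy\ge\frac{\Gamma^{(d+1)/2}}{d+1}.$$
The empirical depth differs from $\varphi$ by at most $\eta_n$. By (F1) and (A.1), $\Pi\le C_0d^3/(n\Gamma^{d+1})$. Now (A.2) applies with $q=d+1$ and $\tau=C_0n^{-1/(d+1)}$.

(ii) (**The case of SD**) : Put $w_j=W(r_j)$, so that $\Gamma=w_1-w_2$. We show that $\Pi\le C/(n\Gamma^{d+1})$, after which (A.2) finishes the proof.

Suppose first that $w_2\le1/2$. The geometric mean of the two inequalities in Lemma 2.2 gives
$$-(\sqrt\varphi)'\ge c(1-W)W^{(d-1)/2}m$$
almost everywhere on $\{\varphi>0\}$. On $\{\varphi=0\}$ the right side vanishes almost everywhere, by the first of those inequalities. Since $[w_2,w_2+\Gamma/4]\subset[0,3/4]$,
$$\sqrt{\varphi(r_1)}-\sqrt{\varphi(r_2)}\ge c\int_{w_2}^{w_1}(1-y)y^{(d-1)/2}dy\ge c\,\Gamma^{(d+1)/2}.$$
Hence $\varphi(r_1)-\varphi(r_2)\ge c\sqrt{\varphi(r_1)}\,\Gamma^{(d+1)/2}$. By (F2), we may take $v_n=(d+1)\varphi(r_1)/n$ in (A.1), and the claim follows.

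Suppose next that $w_2>1/2$. The first inequality of Lemma 2.2 gives
$$\varphi(r_1)-\varphi(r_2)\ge c\int_{w_2}^{w_1}(1-y)\,dy\ge c\,\Gamma(1-w_2).$$
To bound the variance at a point $\xi$ with $\|\xi\|=r$, consider
$$h_1(y)=P\{\xi\in\mathrm{conv}(y,X_1,\ldots,X_d)\},\qquad y\ne\xi .$$
If the $X_i$ were symmetric about $\xi$, this would equal $2^{-d}$. Indeed, almost surely exactly one choice of signs puts $\xi-y$ in the cone spanned by the vectors $\pm(X_i-\xi)$ (Wendel, 1962).

The total variation distance between $SU$ and $\xi+SU$ is at most $1-E(1-r/S)_+^d\le d\{1-W(r)\}$. Therefore $|h_1-2^{-d}|\le d^2\{1-W(r)\}$. By (F2), we may take $v_n=C\{(1-w_2)^2/n+1/n^2\}$. Since $1-w_2\ge\Gamma$, (A.1) yields
$$\Pi\le C\{(n\Gamma^2)^{-1}+(n\Gamma^2)^{-2}\}.$$
As $\Pi\le1$ and $\Gamma\le1$, this implies $\Pi\le C/(n\Gamma^2)\le C/(n\Gamma^{d+1})$.

(iii) (**The case of MJD**) : Almost surely, the population major side of $H$ is the side containing the origin. So $\varphi(r_1)-\varphi(r_2)$ is the probability in (A.3). Lemma 2.1(a) gives
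$$\varphi(r_1)-\varphi(r_2)\ge c\int_{r_1}^{r_2}mW^{d-1}dr\ge c\,\Gamma^d .$$

If the population major sides were used in the sample depth, it would be a U-statistic with mean $\varphi$ and variance at most $d/n$. The empirical major side agrees with the population one whenever $\Psi(p_H)-1/2>\eta_n$. Thus the sample depth differs from that U-statistic by at most $V_n(\eta_n)$, where $V_n(t)$ is the proportion of sample hyperplanes with $\Psi(p_H)-1/2\le t$.

Lemma 2.1(b) gives $EV_n(t)\le Ct$. Moreover, $V_n$ is an average, over permutations of the sample, of empirical distribution functions of $\lfloor n/d\rfloor$ independent variables (Hoeffding, 1963). Convexity and the Dvoretzky-Kiefer-Wolfowitz inequality show that $E\sup_t|V_n(t)-EV_n(t)|^2\le C/n$. Finally,
$$V_n(\eta_n)\le C\eta_n+\sup_t|V_n(t)-EV_n(t)| .$$
Consequently, for every $g$ and every $x$,
$$\text{the sample MJD has mean squared error at most }C/n.\tag{A.6}$$
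So $\Pi\le C/(n\Gamma^{2d})$, and (A.2) applies with $q=2d$. □

The lower bounds need two more lemmas.

**Lemma 2.3 :** For the uniform distribution on the unit ball, the simplicial depth of $r\mathbf e$, $0\le r<1$, is at most $d(d+1)(1-r^2)^d$.

**Proof of Lemma 2.3 :** Let $x=r\mathbf e$, and let $l(\theta)$ be the distance from $x$ to the sphere in the direction $\theta$. Then $l(\theta)l(-\theta)=1-r^2$. The direction of $U-x$ has density $l(\theta)^d$ with respect to $\sigma$.

If $x\in\mathrm{conv}(U_0,\ldots,U_d)$, then some vertex, say $U_0$, lies in a direction $\theta$ from $x$ with $\mathbf e'\theta\ge0$. For this direction, $l(\theta)\le l(-\theta)$. The chord through $x$ in the direction $\theta$ thus has half-length $h\le l(-\theta)$, and it meets $\mathrm{conv}(U_1,\ldots,U_d)$.

The chord lies in the base of a closed cap, no larger than a half-ball, whose base is centered at the midpoint of the chord. This cap must contain one of $U_1,\ldots,U_d$. It is contained in a ball of radius $h$, so that event has probability at most $d\,l(-\theta)^d$. The depth is therefore at most
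$$(d+1)\int l(\theta)^d\,d\,l(-\theta)^d\,\sigma(d\theta)=d(d+1)(1-r^2)^d .\qquad\square$$

For the next lemma, let $\theta_1,\ldots,\theta_n$ be independent with distribution $\sigma$. For a $d$-subset $A$ of $\{1,\ldots,n\}$ with least element $i$, let $u_A$ be the unit vector orthogonal to $\{\theta_k:k\in A,\,k\ne i\}$ with $\mathbf e'u_A>0$. Put $s_k=\mathrm{sign}(u_A'\theta_k)$ and
$$Z_A=-(i-1)s_i+\sum_{k>i,\ k\notin A}s_k .$$
Let $T$ be the proportion of subsets with $Z_A\ge0$.

**Lemma 2.4 :** If $T'$ is an independent copy of $T$, there are $c_1,c_2>0$, depending only on $d$, such that $P(T-T'>c_1n^{-1/2})\ge c_2$ for all large $n$.

**Proof of Lemma 2.4 :** We first identify $T$ as a limit of majority depths. Let $S=\beta^V$, where $V$ is uniform on $[0,1]$. Label a sample $X_k=\beta^{V_k}U_k$ so that $V_1<\cdots<V_n$, and put $\theta_k=U_k/\|U_k\|$. Let $\beta\to\infty$ with the $V_k$ and $U_k$ fixed.

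The normal to the hyperplane through $\{X_k:k\in A\}$ tends to $u_A$. Almost surely, the sides of this hyperplane are eventually determined as follows.

- A point whose norm is of larger order than $\|X_i\|$, with a generic limiting direction $\theta$, lies on the side $\mathrm{sign}(u_A'\theta)$.
- A point whose norm is of smaller order than $\|X_i\|$ lies on the side $-s_i$.

Hence the sample MJD of $\beta^2\mathbf e$ converges almost surely to $T$. By (A.6), $\mathrm{Var}\,T\le C/n$.

Next put $\Lambda=\sum_k\mathbf e'\theta_k$ and $\gamma=(E|\mathbf e'\theta_1|)^2$. We compute $E[I\{Z_A\ge0\}\,\mathbf e'\theta_k]$. It vanishes for $k<i$, by independence. It vanishes for $k\in A\setminus\{i\}$, since changing the sign of $\theta_k$ does not affect $Z_A$.

For the remaining $k$, the signs $s_k$ are independent, symmetric and independent of $u_A$. Further, $E(\mathbf e'\theta_k\mid u_A,s_k)=s_k(\mathbf e'u_A)\sqrt\gamma$ and $E(\mathbf e'u_A)=\sqrt\gamma$. So the expectation equals $\gamma E[s_kI\{Z_A\ge0\}]$. This is at least $-\gamma/2$ for $k=i$. For $k>i$, $k\notin A$, it equals $\gamma q_i/2$, where
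$$q_i=P(Z_A-s_k\in\{-1,0\}).$$
Let $t_i=\binom{n-i}{d-1}/\binom nd$ be the proportion of subsets with least element $i$. Then
$$E(T\Lambda)\ge\frac\gamma2\Big\{\sum_{i=1}^{n-d}t_i\,(n-i-d+1)\,q_i-1\Big\}.$$
Fix $K$. Uniformly for $i\le K\sqrt n$, we have $t_i(n-i-d+1)\to d$. By the de Moivre-Laplace theorem, also
$$q_i=\{2+o(1)\}(2\pi n)^{-1/2}\exp\{-i^2/(2n)\}.$$
Keep only these terms, and let $n\to\infty$ and then $K\to\infty$. We obtain $\liminf E(T\Lambda)\ge\gamma(d-1)/2$.

Thus $E\{(T-T')\Lambda\}\ge\gamma/4$ for large $n$. We also have $E|\Lambda|\le\sqrt n$ and $E\Lambda^4\le3n^2$. With $c_1=\gamma/8$, Hölder's inequality gives
$$\gamma/4\le\gamma/8+\|T-T'\|_2\,\|\Lambda\|_4\,P(|T-T'|>c_1n^{-1/2})^{1/4}.$$
The product of the two norms is at most $C$. The symmetry of $T-T'$ completes the proof. □

**Proof of Theorem 2.2 :** Take $\mu_1=0$ and $\mu_2=\cdots=\mu_J$. Whatever the rule for ties,
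$$\Delta_{\mathbf n}-\Delta\ge L/J,\qquad L=\int(f_1-f_2)_+\,P\{D_n(2,x)>D_n(1,x)\}\,dx .$$
For fixed $n$, $L$ is continuous in the density $g(\|\cdot\|)$ with respect to the $L^1$ norm. Every admissible density is an $L^1$ limit of densities with continuous, positive and strictly decreasing $g$. So it suffices to bound $L$ from below, using any convenient distribution of $S$.

In (i) and (ii), put $w=n^{-1/(d+1)}$, $\mu_2=w\mathbf e$ and $B=\{x:r_1<1<r_2\}$. The set $B$ has volume at least $cw$, and $1-w\le r_1<r_2\le1+w$ on it. In both cases $P(S=1)\ge1/2$ for large $n$, so that $f_1-f_2\ge1/(2\omega_d)$ on $B$. It is therefore enough to show that
$$P\{D_n(2,x)>D_n(1,x)\}\ge c\quad\text{uniformly on }B .$$

(i) (**The case of HD**) : Let $S$ equal $1$ or $n$, each with probability $1/2$. On $B$, for large $n$, we have $1/8\le\varphi(r_1)\le1/2$ and
$$\varphi(r_1)-\varphi(r_2)\le P(\mathbf e'U>1-w)+C/n\le Cn^{-1/2}.$$
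By (F1), there is a constant $K$ such that $D_n(2,x)\ge\varphi(r_1)-Kn^{-1/2}$ with probability at least $1/2$.

On the other hand, $D_n(1,x)$ is at most the empirical measure of the half-space $\{y:x'(y-x)\ge0\}$. This is a binomial proportion with mean $\varphi(r_1)$. By the Berry-Esseen theorem, it is below $\varphi(r_1)-Kn^{-1/2}$ with probability at least $c$. The two samples are independent, which gives the claim.

(ii) (**The case of SD**) : Put $\epsilon=w^{d-1}$. Let $S=3$ with probability $\epsilon$ and $S=1$ otherwise. Note that $\sqrt{\epsilon/n}=w^d$ and $n\epsilon\to\infty$.

By Lemma 2.3, simplices whose vertices all have scale $1$ contribute at most $Cw^d$ to $\varphi(r_1)$. The other patterns of scales have total probability at most $(d+1)\epsilon$. Given any pattern, the joint density of the vertices is at most $C$ times that of independent uniform points in the ball of radius $3$. So, by (A.3) and Lemma 2.1(b), a facet meets $[r_1\mathbf e,r_2\mathbf e]$ with conditional probability at most $Cw$. It follows that
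$$\varphi(r_2)\le\varphi(r_1)\le C\epsilon,\qquad\varphi(r_1)-\varphi(r_2)\le C(w^d+\epsilon w)\le Cw^d .$$
By (F2) and Chebyshev's inequality, there is a constant $K$ such that $D_n(1,x)\le\varphi(r_2)+Kw^d$ with probability at least $1/2$.

Now consider $h_1(y)=P\{r_2\mathbf e\in\mathrm{conv}(y,X_1,\ldots,X_d)\}$. Fix a $(d-1)$-simplex in $\mathbf e^\perp$, inside the open unit ball, with the origin in its relative interior. If the $X_i$ are near its vertices and $y$ is near $2\mathbf e$, the convex hull contains a fixed neighborhood of $\mathbf e$. Hence, for large $n$, $h_1\ge c$ on a fixed small ball around $2\mathbf e$. That ball has probability at least $c\epsilon$, so
$$\mathrm{Var}\,h_1\ge c\epsilon-C\epsilon^2\ge c\epsilon/2 .$$
In the decomposition (F2) of $D_n(2,x)$, the linear term has standard deviation at least $cw^d$. Its Berry-Esseen error is $O((n\epsilon)^{-1/2})$. The remainder has variance $O(\epsilon/n^2)=o(w^{2d})$. Therefore $D_n(2,x)>\varphi(r_2)+Kw^d$ with probability at least $c$, and independence again gives the claim.

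(iii) (**The case of MJD**) : Take $S=\beta^V$ as in the proof of Lemma 2.4, and $\mu_2=-\beta^2\mathbf e$. For $\beta>2$ the two supports are disjoint. So
$$L=P\{D_n(2,X_0)>D_n(1,X_0)\},$$
where $X_0=\beta^{V_0}U_0$ is a new observation from the first population.

Let $\beta\to\infty$ with $n$ fixed. As in Lemma 2.4, $D_n(2,X_0)$ converges to the statistic $T$ of the second sample. Let $T'$ be the same statistic for the first sample, with $U_0/\|U_0\|$ in place of $\mathbf e$. By rotation invariance, $T'$ is a copy of $T$, and $T,T',V_0$ are independent.

If a subset of the first sample contains a point with $V_k<V_0$, the side of its hyperplane on which $X_0$ lies is eventually determined by the direction of $X_0$. So the limit of $D_n(1,X_0)$ is at most $T'+Y$, where $Y$ is the proportion of $d$-subsets with all $V_k>V_0$. Here $E(Y\mid V_0)=(1-V_0)^d$.

Restrict attention to the event $V_0>1-\epsilon$. Fatou's lemma, Lemma 2.4 and Markov's inequality give
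$$\liminf_{\beta\to\infty}L\ge\epsilon\,\big(c_2-\epsilon^d\sqrt n/c_1\big).$$
Choosing $\epsilon^d=c_1c_2/(2\sqrt n)$ makes the right side equal to $c\,n^{-1/(2d)}$.

(iv) (**The case of PD**) : This example exploits the explosion of the MAD when half the data are remote. Let $\mu_2=3\mathbf e$, and let $S$ equal $1$ or $R$, each with probability $1/2$. Call an observation inner or outer accordingly. Define two events.

- $E_1$ : the first sample has more than $n/2+1$ inner points.
- $E_2$ : the second sample has more than $n/2+d$ outer points, and every closed half-space with $\mu_2$ on its boundary contains fewer than $n/2-1$ of them.

These events are independent and do not depend on $R$. By the central limit theorem and (F1), each has probability tending to $1/2$. Fix $n$ and a point $x$ of the unit ball, and let $R\to\infty$.

On $E_1$, the median of the first sample in the direction $\mathbf e$ lies in $[-1,1]$ and is eventually constant in $R$. The MAD in this direction is at most $2$. So the outlyingness of $x$ in the first sample almost surely stays bounded away from zero.

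On $E_2$, the median of the second sample in each direction $u$ is within $1$ of $u'\mu_2$. Write the outer points as $\mu_2+RU_k$. By general position and compactness, there is almost surely a $\delta>0$ such that, for every unit $u$, at most $d-1$ of them satisfy $|u'U_k|<\delta$. Every MAD is then at least $R\delta-1$. The outlyingness of $x$ in the second sample is at most $5/(R\delta-1)$, which tends to zero.

Since $f_1-f_2\ge1/(2\omega_d)$ on the unit ball, Fatou's lemma gives
$$\liminf_{R\to\infty}L\ge P(E_1)P(E_2)/2 .$$
The right side tends to $1/8$ as $n\to\infty$. □

**Proof of Theorem 4.1 :**

(i) (**The case of AD**) : The normal direction is uniformly distributed. So $\varphi(r)=E\{1-\Psi(r|\mathbf e'u|)\}$, with $u\sim\sigma$. For $0\le v\le d^{-1/2}$, we have $(1-v^2)^{(d-1)/2}\ge\exp(-1/2)$. Hence
$$\psi(rv)\ge\exp(-1/2)\,\kappa_d\,m(r),\qquad\lambda(v)\ge\exp(-1/2)\,\kappa_d/2 .$$
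It follows that
$$-\varphi'(r)=2\int_0^1v\,\psi(rv)\lambda(v)\,dv\ge\frac{\exp(-1)\,\kappa_d^2}{2d}\,m(r)\ge\frac{m(r)}{35},$$
and so $\varphi(r_1)-\varphi(r_2)\ge\Gamma/35$.

The sample depth is within $\eta_n$ of an average of $\lfloor n/d\rfloor$ independent variables in $[0,1]$ with mean $\varphi$. Its mean squared error is thus at most $C_0d/n$. Apply (A.1) and (A.2) with $q=2$ and $\tau=C_0\sqrt{d/n}$.

(ii) (**The case of SPD**) : A common change of scale reduces the problem to $\Sigma=I$. Then $\varphi(r)=1-Eh(r/S)$, where
$$h(v)=E\{(v-\mathbf e'U)/\|v\mathbf e-U\|\}.$$
Let $U_\perp$ be the component of $U$ orthogonal to $\mathbf e$. The expression in braces has derivative $\|U_\perp\|^2/\|v\mathbf e-U\|^3$ in $v$. So $h$ is non-decreasing, and its slope on $[0,1]$ is at least
$$E\|U_\perp\|^2/8=(d-1)/\{8(d+2)\}\ge1/32 .$$
Therefore $\varphi(r_1)-\varphi(r_2)\ge E\ell/32=\Gamma/32$. The sample depth is based on an average of independent unit vectors, so its mean squared error is at most $1/n$. Apply (A.1) and (A.2) with $q=2$ and $\tau=64n^{-1/2}$.

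(iii) (**The lower bound**) : Take normal populations with $\Sigma=I$, $\mu_2=\cdots=\mu_J=0$ and $\mu_1=\pm n^{-1/2}\mathbf e$. Any test between the two signs, based on the training data, has error probabilities with sum at least $2P\{N(0,1)>1\}$.

On the set $\{x:\mathbf e'x\ge1,\ \|x\|\le2\}$, we have $f_1-f_2\ge cn^{-1/2}$ under the first sign and $f_2-f_1\ge cn^{-1/2}$ under the second. At each such $x$, the decision whether to choose class 1 is a test between the signs. Integrating over this set shows that the two excess risks have sum at least $cn^{-1/2}$. □
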